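\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\ad}{ad}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Regularity Thresholds for Smooth Solutions of the Lyapunov Equation in Periodic 3D Euler and Navier--Stokes Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability of a quadratic Partial Differential Equation (PDE) can be certified by a functional whose time derivative is quadratic in the state. For the incompressible Euler and Navier--Stokes equations on the three-dimensional torus, with forcing on finitely many Fourier modes, we determine the form of every such functional below the scaling-critical regularity. The functional is assumed only to be $C^\infty$ on an open subset of a Sobolev space $H^s$, $s\ge0$. It need not be polynomial, analytic, or the integral of a local density. For the Euler equations and $s<5/2$, it is locally a function of energy and helicity plus a linear term, away from Beltrami fields. For first integrals of the unforced equations, the linear term is absent. For the Navier--Stokes equations and $s<1/2$, it is a multiple of the energy plus an affine term on each connected component of its domain. Neither exponent can be improved: the first statement fails for every $s>5/2$, and the second for every $s\ge1/2$. The proof represents high derivatives of the functional by Fourier symbols, and rests on a rigidity theorem for these symbols that holds in every degree $d\ge3$.
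\end{abstract}

\section{Introduction}

This paper concerns functionals $V$ that satisfy a Lyapunov equation $\dot V+\delta V=W$ along a quadratic PDE, with $W$ a polynomial of degree at most two. Such functionals are useful because the sign of $W$ can be decided by an eigenvalue problem or a semidefinite program. Jagt, Seiler and Peet~\cite{jagt} built a global stability test for scalar quadratic PDEs on this observation. They search over nonlocal quadratic functionals, subject to a linear constraint that cancels the cubic part of $\dot V$. For example, for $u_t=-u_{\theta\theta\theta}+6uu_\theta+ru^2$ on $[0,1]$, their computations point to functionals
\[
V(u)=C_0\int_0^1e^{r\theta/2}u^2\,d\theta+C_1\Big(\int_0^1e^{r\theta/3}u\,d\theta\Big)^2 .
\]
The cancellation constraint can thus have useful solutions other than the energy.

The first application named in~\cite{jagt} is fluid flow, and the extension proposed there is to functionals of higher degree. It is then natural to ask what the cancellation constraint allows for a three-dimensional fluid when no restriction at all is placed on the form of $V$. The difficulty is that a cubic term in $\dot V$ can be cancelled by a cubic correction to $V$, which creates a quartic term, and so on. For a general smooth $V$ there is no highest degree at which to start an argument. For the unforced inviscid equations with $\delta=0$ and $W=0$, the question is the classical one of finding the first integrals of the Euler equations.

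Earlier results restrict either the form of the functional or its invariance. In stability analysis, Chernyshenko~\cite{chern} related quadratic functionals to the background method, and the polynomial functionals of~\cite{goulart,fuentes,darrow} have a power of the energy as their leading term. Polynomial functionals for local stability in the framework of~\cite{jagt} are developed in~\cite{richardson}. For the Euler equations, Serre~\cite{serre} classified the conserved integrals of densities depending on $u$ and $\nabla u$, and local conservation laws of higher order are studied in~\cite{cheviakov,shevyakov}. Helicity is known to be the only regular invariant of all volume-preserving diffeomorphisms~\cite{kudryavtseva,enciso,khesinyang}. As noted in~\cite{enciso}, this is a much stronger requirement than conservation by the Euler flow. Further first integrals exist if continuity is dropped~\cite{kkp}.

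We show that, for arbitrary smooth functionals on the torus, the answer depends on the regularity of the state space. Below the scaling-critical Sobolev exponent, which is $5/2$ without viscosity and $1/2$ with viscosity, only energy, helicity and linear functionals occur. Above it there are other solutions. Using functional equations in Fourier variables to exclude invariants goes back to Zakharov and Schulman~\cite{zakharov}; see also Kraichnan~\cite{kraichnan} for triad interactions. Testing smoothness through the size of multilinear terms is familiar from ill-posedness theory~\cite{bourgain}. The new ingredient is a rigidity theorem that gains one full power of the frequency in every degree $d\ge3$. This is what allows the argument to reach the critical exponents.

\section{Problem Formulation}

\subsection{Notation}

The spatial variable is $\theta\in(\R/2\pi\Z)^3$, with normalized measure. Let $H^s$ be the Sobolev space of real, divergence-free fields of mean zero, and let $\mcl V\subset H^s$ be the trigonometric polynomials. With $\mcl P$ the Leray projector, set $B(u,v)=\frac12\mcl P(u\cdot\nabla v+v\cdot\nabla u)$. The energy $\En(u)=\|u\|_{L_2}^2$ and helicity $\He(u)=\ip{u}{\curl u}$ satisfy
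\begin{equation}\label{eq:EH}
D\En(u)[B(u,u)]=D\He(u)[B(u,u)]=0,\qquad u\in\mcl V.
\end{equation}
Smooth means $C^\infty$ in the Fr\'echet sense. Functionals may be complex valued, and their derivatives are extended complex multilinearly.

We write $[d]=\{1,\dots,d\}$. The dot product is bilinear, $x^2=x\cdot x$, and $x$ is \emph{null} if $x^2=0$. For non-null $x$, $\Pi_x$ is the orthogonal projection onto $x^\perp$, and we set $\Pi_0=0$. If $a\cdot x=c\cdot y=0$, then
\begin{equation}\label{eq:B}
2B(ae^{ix\cdot\theta},ce^{iy\cdot\theta})=i\,\Pi_{x+y}\big[(a\cdot y)c+(c\cdot x)a\big]e^{i(x+y)\cdot\theta}.
\end{equation}

\subsection{Objectives and Approach}

For $\nu\ge0$ and $g\in\mcl V$, consider
\begin{equation}\label{eq:PDE}
\textbf{PDE:}\qquad u_t=F(u):=g+\nu\Delta u-B(u,u).
\end{equation}
For a functional $V$ on an open set $O\subset H^s$, define $\dot V(u)=DV(u)[F(u)]$ for $u\in O\cap\mcl V$. This definition does not require well-posedness of~\eqref{eq:PDE}. We study the equation
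\begin{equation}\label{eq:Lyap}
\dot V+\delta V=W\qquad\text{on }O\cap\mcl V,
\end{equation}
where $\delta\in\C$ and $W$ is a polynomial of degree at most two on $\mcl V$, not necessarily continuous.

\begin{thm}\label{thm:main}
Let $s\ge0$, let $O\subset H^s$ be open and nonempty, and let $V$ be a smooth solution of~\eqref{eq:Lyap} on $O$.
\begin{enumerate}
\item[(a)] Suppose $\nu=0$ and $s<5/2$. There is a bounded linear functional $\ell$ such that, near every $u\in O$ for which $u$ and $\curl u$ are linearly independent,
\[
V=\ell+\Phi(\En,\He)
\]
for some smooth $\Phi$. If $s<1/2$, this takes the form $V=\ell+\Phi(\En)$ and holds near every $u\ne0$ in $O$. If $g=0$, $\delta=0$ and $W=0$, then $\ell=0$.
\item[(b)] Suppose $\nu>0$, $s<1/2$, and $O$ is connected. Then $V=a\En+\ell+c$ for constants $a,c$ and a bounded linear functional $\ell$. If $W=0$, then $V$ is constant.
\end{enumerate}
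Already for $g=0$, statement (a) fails for every $s>5/2$, and statement (b) fails for every $s\ge1/2$.
\end{thm}

The range in (a) includes $H^1$ and $H^2$. The latter corresponds to functionals of $\Delta u\in L_2$, the analogue of the fundamental state in~\cite{jagt}.

To prove the theorem, we evaluate $D^dV$ on $d$ Fourier modes whose frequencies have size $\lambda$ and a fixed sum. Suppose the result has average size $\lambda^{r_d}$. Boundedness on $H^s$ gives $r_d\le3+d(s-\frac32)$. Equation~\eqref{eq:Lyap} links consecutive derivatives through an operator $\K$, which we define in Section~\ref{sec:symbols}. Sections~\ref{sec:split} and~\ref{sec:general} show that $\K$ is injective in degrees $d\ge3$. In Section~\ref{sec:proof}, this yields $r_d\le r_{d+1}-1$ if $\nu=0$, and $r_d\le r_{d+1}+1$ if $\nu>0$. Below the critical exponent these inequalities force $r_3=-\infty$, which determines $DV$. Section~\ref{sec:examples} gives the counterexamples and the consequences for stability analysis.

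\section{An Algebraic Representation of the Cancellation Constraint}\label{sec:symbols}

We will need the injectivity of $\K$ for several kinds of generalized functions of the frequencies. We therefore isolate the operations used in the proof: multiplication by rational functions, translation, and substitution of sums.

Fix a field $k\supset\C$ and a vector $\kappa\in k^3$. For a finite nonempty set $T$, let
\[
X_T=\Big\{x\in(k^3)^T:\sum_{t}x_t=\kappa\Big\},\qquad \Gamma_T=\Big\{h\in(\Z^3)^T:\sum_th_t=0\Big\}.
\]
Let $K_T$ be the field of rational functions on $X_T$, on which $\Gamma_T$ acts by translations $\tau_h$. For $I\subset T$, write $x_I=\sum_{t\in I}x_t$, and regard $\Gamma_I$ as a subgroup of $\Gamma_T$. A surjection $f:T'\to T$ induces maps $f_*:X_{T'}\to X_T$ and $f_*:\Gamma_{T'}\to\Gamma_T$ by summation over fibres, and hence an inclusion $K_T\subset K_{T'}$.

\begin{defn}[Modules and Systems]
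A \emph{module} on $T$ is a $K_T$-vector space with a semilinear action of $\Gamma_T$. A \emph{system} over $(k,\kappa)$ consists of a module $\M_T$ for each $T$, and an injective $K_T$-linear map $f^*:\M_T\to\M_{T'}$ for each surjection $f:T'\to T$. These maps must respect composition and satisfy $\tau_hf^*=f^*\tau_{f_*h}$. The system is \emph{split} if $\M_T=K_T\otimes_kC_T$ for each $T$, where $C_T$ is the space of $\Gamma_T$-fixed vectors.
\end{defn}

We use function notation for pullbacks, writing $m(f_*x)$ for $f^*m$. In a split system, $f^*C_T\subset C_{T'}$. The simplest example is $\M_T=K_T$.

\begin{defn}[Symbols and the Operator $\K$]
A \emph{symbol} of degree $d$ is a tensor $m\in\M_{[d]}\otimes(k^3)^{\otimes d}$ with two properties. It is \emph{transversal}: the contraction $m[a_1,\dots,a_d]$ vanishes if $a_i=x_i$ for some $i$. It is also \emph{symmetric} under simultaneous permutation of the frequencies and the tensor slots. The symbol $\K m$ of degree $d+1$ is defined by
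\begin{equation}\label{eq:K}
(\K m)[a_0,\dots,a_d]=\sum_{0\le i<j\le d}m(x_i+x_j,x_{\rm rest})\big[(a_i\cdot x_j)a_j+(a_j\cdot x_i)a_i,\ a_{\rm rest}\big]
\end{equation}
whenever $a_i\cdot x_i=0$ for all $i$. Here ``rest'' denotes the indices other than $i,j$.
\end{defn}

This determines $\K m$, because a transversal tensor with non-null frequencies is determined by its contractions with the vectors $a_i=x_i\times b_i$, $b_i\in k^3$.

\begin{thm}\label{thm:rigid}
Suppose $\kappa\ne0$ or $d\ge3$. In any system over $(k,\kappa)$, a symbol $m$ of degree $d$ with $\K m=0$ is zero.
\end{thm}

The case $d=1$ follows from the next lemma, after expanding $m$ in a $k$-basis of $\M_{[1]}$ and using Lemma~\ref{lem:descent} below when the system is not split.

\begin{lem}\label{lem:one}
Let $\kappa\ne0$ and $\mu\in k^3$. Suppose that $\mu\cdot[(a\cdot y)c+(c\cdot x)a]=0$ for a Zariski dense set of pairs with $x+y=\kappa$, and all $a\perp x$, $c\perp y$. Then $\mu=0$.
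\end{lem}
\begin{proof}
The identity extends to all nonzero $x,y$ with sum $\kappa$, and reads $(a\cdot\kappa)(c\cdot\mu)+(c\cdot\kappa)(a\cdot\mu)=0$. For any independent $a,c$, the equations $a\cdot x=0$ and $c\cdot(\kappa-x)=0$ have a line of solutions $x$. Hence $\kappa\otimes\mu+\mu\otimes\kappa=0$, and so $\mu=0$.
\end{proof}

\section{Symbols in Split Systems}\label{sec:split}

In a split system, a symbol is a vector-valued rational function, so we can study its poles. We prove the following result by first removing the poles and then excluding polynomials.

\begin{prop}\label{prop:split}
Theorem~\ref{thm:rigid} holds for split systems.
\end{prop}

We may extend $k$ to be algebraically closed. We treat $\kappa\ne0$ by induction on $d$, for all fields and split systems at once, and then treat $\kappa=0$, $d\ge3$. By Lemma~\ref{lem:one}, we may assume $d\ge2$.

It is convenient to regard a pair $(y,a)$ as a formal one-form $A=ae^{y\cdot\theta}$. Its Lie derivative along a divergence-free field $\xi=be^{x\cdot\theta}$ is
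\begin{equation}\label{eq:Lie}
L_\xi A=\big[(b\cdot y)a+(a\cdot b)x\big]e^{(x+y)\cdot\theta}.
\end{equation}
Forms and fields of opposite frequencies are paired by the dot product, and $\ip{L_\xi A}{\xi'}=-\ip{A}{[\xi,\xi']}$. For null $x$, call $h_x=xe^{x\cdot\theta}$ a \emph{harmonic mode}. When $x_i$ is null and $a_i=x_i$, the merged vector in~\eqref{eq:K} is the Lie derivative of the $j$th mode along $h_{x_i}$. We also have
\begin{equation}\label{eq:bracket}
[h_x,h_y]=(x\cdot y)(y-x)e^{(x+y)\cdot\theta}.
\end{equation}

\subsection{Location of the Poles}

\begin{lem}\label{lem:poles}
If $\kappa\ne0$, then $m$ is a polynomial. If $\kappa=0$, then $m$ has poles only along the quadrics $x_I^2=0$, with $\emptyset\ne I\subsetneq[d]$. If it has any poles, they are simple, and there is one along $x_d^2=0$ whose residue has the form $\eta\otimes x_d$.
\end{lem}
\begin{proof}
Suppose that $m$ has a pole of order $\rho\ge1$ along an irreducible polynomial $q$ that depends only on $x_{e+1},\dots,x_d$, where $1\le e<d$. Every $q$ has this form with $e=1$. Let $k'$ be the function field of $q=0$ in these variables, and let $z=\kappa-x_{e+1}-\dots-x_d\in(k')^3$. Then $z\ne0$, because $z=0$ has codimension three. Put $\mu=(q^\rho m)|_{q=0}$. Contracting its last $d-e$ slots gives symbols of degree $e$ in the split system over $(k',z)$ with coefficient spaces $k'\otimes C_{T\sqcup\{e+1,\dots,d\}}$.

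In~\eqref{eq:K}, take $a_i=x_i\times b_i$, multiply by $q^\rho$, and set $q=0$. Let $J=\{0,\dots,e\}$. The pairs inside $J$ give $\K\mu$, with $\K$ acting on the first $e$ slots. Any other pair contributes only if $q$ is the pullback of an irreducible $q'$ along which $m$ has a pole of order at least $\rho$. Such a $q'$ depends only on the variables outside the image of $J$, and that image has $e+1$ elements. If no other pair contributes, the induction hypothesis shows that $\mu$ vanishes when contracted with $x_i\times b_i$ for all $i>e$. If, moreover, no $x_i^2$ with $i>e$ is a multiple of $q$, then $\mu=0$, a contradiction.

First consider the polynomials $q$ that are not multiples of any $x_I^2$. Choose one with $\rho$ maximal, and then with $e$ maximal, relabelling the variables if needed. Any $q'$ as above belongs to the same class and contradicts maximality. Hence there are no such poles.

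Next consider $q=x_{[e]}^2$, again maximizing $\rho$ and then $e$. A pair joining $J$ to its complement does not contribute, since $x_J^2$ is not a pullback under that merger. A pair outside $J$ does not contribute, by maximality. Finally, $x_i^2$ with $i>e$ is a multiple of $q$ only when $\kappa=0$ and $e=d-1$. Thus $m$ is polynomial if $\kappa\ne0$. If $\kappa=0$, its largest pole order is attained along $x_d^2=0$.

In the latter case, apply the same argument to the leading pole coefficient of $m[\dots,x_d\times b]$, with $q=x_d^2$ and $e=d-1$. Every pair not inside $J$ joins $J$ to $d$, so none contributes. Hence $m[\dots,x_d\times b]$ is regular along $x_d^2=0$. By transversality, $x_d\times(m\times x_d)=x_d^2\,m$ in the last slot. The pole is therefore simple, and its residue has zero cross product with $x_d$.
\end{proof}

The remaining pole does occur in degree two, where the energy has symbol proportional to $\Pi_x$. It cannot occur in higher degree.

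\begin{lem}\label{lem:nopole}
If $\kappa=0$ and $d\ge3$, then $m$ is a polynomial.
\end{lem}
\begin{proof}
Let $\mu_e=(z^2m)|_{z^2=0}$, where $z=x_{[e]}$. Over the function field of the null cone, this is a tensor in two groups of frequencies, with sums $z$ and $-z$. Let $\K'$ and $\K''$ denote $\K$ acting on the first and second group. These operators commute. Taking the residue of $\K m=0$ along $x_J^2=0$, with $|J|=e+1$, gives $\K'\mu_e+\K''\mu_{e+1}=0$ for $1\le e\le d-2$. Therefore
\begin{equation}\label{eq:chain}
(\K'')^{d-2}\mu_{d-1}=(-\K')^{d-2}\mu_1 .
\end{equation}
A nonzero null vector $w$ is a symbol of degree one with total frequency $w$. Put $P_w=\K^{d-2}w$. This is nonzero by the case $\kappa\ne0$ of Proposition~\ref{prop:split}. By Lemma~\ref{lem:poles}, the left side of~\eqref{eq:chain} is a pullback of $\eta$ times $P_{-z}$. The right side is $P_z$ times a function of the second group. Fixing the second group at a generic point, and using injectivity of the pullback, we find that $\eta$ is $P_z$ times a function of $z$ alone. By symmetry,
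\begin{equation}\label{eq:res}
(x_j^2m)|_{x_j^2=0}=c_j(x_j)\otimes x_j\otimes P_{-x_j},\qquad c_j=(j\,d)^*c .
\end{equation}
Here $c$ is a rational map from the null cone to $C_{[d]}$, whose values are fixed by all permutations that fix $d$. We must show that $c=0$.

Consider the irreducible variety $\mcl N=\{x_1^2=\dots=x_{d-1}^2=0\}$. No other quadric $x_I^2=0$ contains it. Contract $m$ with $a_i=x_i\times(x_i\times b_i)$ for $i<d$, and with $a_d\perp x_d$. The result is $(-1)^{d-1}x_1^2\cdots x_{d-1}^2\,m[b_1,\dots,b_{d-1},a_d]$, which is regular at a generic point of $\mcl N$. On $\mcl N$ we have $a_i=(b_i\cdot x_i)x_i$. Restricting first to $x_j^2=0$ and using~\eqref{eq:res}, we see that on $\mcl N$,
\begin{equation}\label{eq:indep}
c_j(x_j)\,P_{-x_j}\big[(x_i)_{i<d,\,i\ne j},\ a_d\big]\quad\text{is independent of }j<d .
\end{equation}

This value of $P_{-x_j}$ is a sum over all orders of merging its $d-1$ modes. The intermediate projections have denominators $x_I^2$ with $2\le|I|\le d-2$, so they are generically regular on $\mcl N$. Merging two harmonic modes gives $(x_i\cdot x_l)(x_i+x_l)$, whose projection is zero. In each surviving term, the modes $h_{x_i}$ therefore act on mode $d$ one at a time, by~\eqref{eq:Lie}. The last merger, of $h_{x_i}$ with a transversal mode $A$ of amplitude $a$, contributes
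\[
2(a\cdot x_j)(x_i\cdot x_j)=\ip{A}{[h_{x_i},h_{x_j}]} .
\]
Projections change a form by an exact form, which pairs to zero with divergence-free fields. Hence the value of $P_{-x_j}$ in~\eqref{eq:indep} is $(-1)^{d-3}a_d\cdot Y_j$, where $Y_j\perp x_d$ is the amplitude of
\[
\sum\ad_{h_{x_{i_1}}}\cdots\ad_{h_{x_{i_{d-2}}}}h_{x_j},
\]
summed over all orderings of $[d-1]\setminus\{j\}$. So $c_j(x_j)\otimes Y_j$ is independent of $j$.

Antisymmetry of the innermost bracket gives $\sum_{j<d}Y_j=0$. Also $Y_j\not\equiv0$: if all the other frequencies equal $x$, then $Y_j\equiv(d-2)!\,(x\cdot x_j)^{d-2}x_j$ modulo $x$.

Suppose $c\ne0$. Then $c_1(x_1)$ and $c_2(x_2)$ are parallel for independent variables $x_1,x_2$. Hence $c=\gamma c_0$ for a scalar function $\gamma$ and a fixed $c_0\in C_{[d]}$. The vector $(1\,d)^*c_0$ is fixed by the stabilizers of both $1$ and $2$, which generate all permutations of $[d]$. Thus $c_j=\gamma c_0$ for all $j$, and $\gamma(x_j)Y_j$ is nonzero and independent of $j$. It follows that $\sum_{j<d}1/\gamma(x_j)=0$. Since the $x_j$ vary independently, $1/\gamma$ is constant, and $(d-1)/\gamma=0$. This is impossible.
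\end{proof}

\subsection{Polynomial Symbols}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
We may now assume that $m$ is polynomial. Let $\iota_j$ be the pullback on the spaces $C_T$ that adjoins a new index and maps it to $j$. Each $\iota_j$ is injective, and pullbacks that adjoin different indices commute.

In~\eqref{eq:K}, take $x_0=a_0=n$, with $n\ne0$ null. The terms with $i\ne0$ vanish by transversality, leaving
\begin{equation}\label{eq:ward}
\sum_{j=1}^d\iota_j\,m(A_1,\dots,L_\xi A_j,\dots,A_d)=0
\end{equation}
for $\xi=h_n$. This holds for all modes $A_j$ with the appropriate total frequency, transversal or not, since $m$ kills exact forms and $L_\xi$ preserves them. Replacing $n$ by $tn$, dividing by $t^2$, and setting $t=0$ gives $\sum_j(n\cdot x_j)\iota_jm=0$. That is,
\begin{equation}\label{eq:transl}
(n\cdot\kappa)\,\iota_dm+\sum_{j<d}(n\cdot x_j)(\iota_j-\iota_d)m=0 .
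\end{equation}
If $\kappa\ne0$, choose $n\cdot\kappa\ne0$. The lowest homogeneous part of $m$ in $x_1,\dots,x_{d-1}$ is then killed by $\iota_d$, so $m=0$. This completes the induction for $\kappa\ne0$.

Now let $\kappa=0$ and $d\ge3$. Put $\Lambda=\sum_{j<d}(\iota_j-\iota_d)$, where each factor in a power of $\Lambda$ adjoins a new index. By~\eqref{eq:transl},
\[
\Lambda^Nm=\Big(\sum_{j<d}(1-n\cdot x_j)(\iota_j-\iota_d)\Big)^Nm .
\]
The right side vanishes to order $N$ where $n\cdot x_j=1$ for all $j<d$. The left side has degree at most $\deg m$. Hence
\begin{equation}\label{eq:nil}
\Lambda^Nm=0\qquad\text{for }N>\deg m .
\end{equation}

If~\eqref{eq:ward} holds for $\xi$ and $\xi'$, apply the two identities in both orders, with a separate new index for each field, and subtract. The terms in which the fields act on different slots cancel. What remains is a pullback of~\eqref{eq:ward} for $[\xi,\xi']$, which therefore holds too. For non-null $x$, the vectors $b\perp x$ with $b^2=-x^2$ span $x^\perp$, and $(x\pm b)/2$ are null. By~\eqref{eq:bracket}, identity~\eqref{eq:ward} holds for all divergence-free modes of non-null frequency. By polynomiality, it holds for all $\xi=\curl(be^{x\cdot\theta})$.

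Regard $m$, with its last slot free, as the multiplier of a constant-coefficient multilinear differential operator $Q$ from $d-1$ one-forms to $C_{[d]}$-valued vector fields. By transversality, $Q$ depends only on the curls $\omega_j$ of its arguments. Expanding~\eqref{eq:ward} in powers of the frequencies gives
\begin{equation}\label{eq:equiv}
\sum_{j<d}\iota_j\,Q(\omega_1,\dots,[\xi,\omega_j],\dots,\omega_{d-1})=\iota_d\,[\xi,Q(\omega_1,\dots,\omega_{d-1})]
\end{equation}
for all divergence-free polynomial fields $\xi$ and $\omega_j$. We finish with an algebraic version of the flow-box argument used in~\cite{kudryavtseva,enciso}.

Let $\partial_3=\partial/\partial\theta_3$. The field $Q(\partial_3,\dots,\partial_3)$ is constant, with components $q_i$. Take $\xi=\sum_i\sigma_i\theta_i\partial_i$ with $\sigma=(-1,0,1)$. Then~\eqref{eq:equiv} gives $\Lambda q_i=(\sigma_i-d+1)\iota_dq_i$. The coefficient is nonzero because $d\ge3$. Iterating and using~\eqref{eq:nil}, we obtain $q_i=0$.

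Suppose that $Q$ vanishes whenever $l+1$ of its arguments equal $\partial_3$, where $0\le l\le d-2$. Let $q=Q(\partial_3,\dots,\partial_3,\omega_{l+1},\dots,\omega_{d-1})$. Integrating a vector potential of $\omega_{l+1}$ in $\theta_3$ gives a divergence-free polynomial $\xi$ with $[\xi,\partial_3]=\omega_{l+1}$. Apply~\eqref{eq:equiv} with this $\xi$ and with the first $l+1$ arguments equal to $\partial_3$. Only the terms $j\le l+1$ on the left survive.

Take a set $R$ of $2l+1$ indices. For an $l$-element subset $S\subset R$, let $q_S$ be the pullback of $q$ that maps $S$ bijectively to $[l]$, maps $R\setminus S$ to $l+1$, and fixes $l+2,\dots,d$. By symmetry, the choice of bijection is immaterial. Pulling back the preceding relation gives
\[
\sum_{t\in S'}q_{S'\setminus\{t\}}=0\qquad\text{for every $(l+1)$-element subset }S'\subset R .
\]
The inclusion matrix between the $l$-element and $(l+1)$-element subsets of a set of size $2l+1$ is invertible in characteristic zero~\cite{gottlieb}. Hence $q_S=0$, and so $q=0$. Downward induction on $l$ gives $Q=0$, and thus $m=0$.
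\end{proof}

\section{Symbols in General Systems}\label{sec:general}

The symbols of a smooth functional have no reason to be rational. We now show that the equation $\K m=0$ itself reduces a general system to a split one.

\subsection{Reduction to Split Systems}

For $I\subset T$, call a module on $T$ \emph{$I$-trivial} if it is spanned by its $\Gamma_I$-fixed vectors. Its \emph{height} is the least length of a chain of submodules, from zero to the whole module, with $T$-trivial quotients. The height is infinite if there is no such chain. For a surjection $f:T'\to T$ and a module $M$ on $T$, put $f^*M=K_{T'}\otimes_{K_T}M$.

\begin{lem}\label{lem:descent}
Subquotients of $I$-trivial modules are $I$-trivial. Every subquotient of $f^*M$ has the form $f^*S$ for a subquotient $S$ of $M$. If $S$ is $I$-trivial, then $f^*S$ is $f^{-1}(I)$-trivial. If $f^*S$ is $J$-trivial, then $S$ is $f(J)$-trivial. In particular, pullback preserves height. Finally, for a submodule $M\subset\M_T$ in a system, the natural map $f^*M\to\M_{T'}$ is injective.
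\end{lem}
\begin{proof}
We use Galois descent~\cite[Ch.~V, \S10]{bourbaki}. If a group $G$ acts on a field $K$, and semilinearly on a $K$-vector space $M$, then $K\otimes_{K^G}M^G\to M$ is injective. If this map is onto, every $G$-stable subspace is spanned by its fixed vectors.

Taking $G=\Gamma_I$ gives the first claim. The kernel of $f_*:\Gamma_{T'}\to\Gamma_T$ has fixed field $K_T$, since lattices are Zariski dense. Taking this kernel for $G$ gives the second and last claims. The third is immediate.

For the fourth, choose one representative in each fibre of $f$, taking it in $J$ when possible. Let $t$ denote the remaining variables, so that $K_{T'}=K_T(t)$. The representatives lift $\Gamma_{f(J)}$ to a subgroup of $\Gamma_J$ that fixes $t$. Write a vector fixed by this subgroup as $q(t)^{-1}\sum_\alpha t^\alpha v_\alpha$, where $v_\alpha\in S$ and $q\in K_T[t]$ is the least common denominator, normalized to have one coefficient equal to $1$. By uniqueness, $q$ is fixed, and so is each $v_\alpha$. If such vectors span $f^*S$, then the $v_\alpha$ span $S$.
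\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
We use induction on $d$. Let $M\subset\M_{[d]}$ be the module generated by the entries of $m$. We first show that $M$ has finite height.

Call a module \emph{$I$-tame} if each of its $I$-trivial subquotients has finite height. By Lemma~\ref{lem:descent}, this property passes to submodules, quotients and extensions, and hence to finite sums. Moreover, $f^*S$ is $J$-tame if $S$ is $f(J)$-tame, and $S$ is $I$-tame if $f^*S$ is $f^{-1}(I)$-tame.

Suppose that $M$ has infinite height. Then it is not $\{1\}$-tame, whereas every module on $[d]$ is $[d]$-tame. Let $e<d$ be maximal such that $M$ is not $[e]$-tame, and put $R=\{e+1,\dots,d\}$. Let $N_T\subset\M_{T\sqcup R}$ be the submodule of elements that generate $T$-tame modules. By the properties above,
\[
\M'_T=\M_{T\sqcup R}/N_T
\]
is a system over the field $k(x_r:r\in R)$, with total frequency $\kappa-x_R\ne0$.

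Put $J=\{0,\dots,e\}$. A merger of a pair not inside $J$ maps $J$ onto a set of $e+1$ elements. By maximality and symmetry, the corresponding term of~\eqref{eq:K} lies in $N_J$. Hence the image of $m$ in $\M'$, with its last $d-e$ slots contracted, is a symbol of degree $e$ killed by $\K$. It vanishes by induction. Since the frequencies $x_r$, $r\in R$, are non-null, all entries of $m$ lie in $N_{[e]}$. Then $M$ is $[e]$-tame, a contradiction.

Thus $M$ has finite height $j$. Suppose $j\ge1$, and let $U_T^j$ be the sum of all submodules of $\M_T$ of height at most $j$. It has height at most $j$. Since pullback preserves height, the quotients $U^j_T/U^{j-1}_T$ form a system. They are $T$-trivial, so this system is split. The image of $m$ in it is a nonzero symbol killed by $\K$, contradicting Proposition~\ref{prop:split}. Hence $M=0$.
\end{proof}

\subsection{Symbols of Degree Two}

The case $d=2$, $\kappa=0$ accounts for energy and helicity. Write $m(x)$ for $m(x,-x)$, and put $\Omega_x[a,a']=x\cdot(a\times a')$.

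\begin{prop}\label{prop:two}
In any system with $\kappa=0$, let $m$ be a symbol of degree two with $\K m=0$. Then $m(x)=\alpha(x)\Pi_x+\beta(x)\Omega_x$, where $\alpha(x)=\alpha(y)$ and $\beta(x)=\beta(y)$ in $\M_{[3]}$.
\end{prop}
\begin{proof}
Write $m(x)=S_x+\beta(x)\Omega_x$, with $S_x$ symmetric. Both $S_x$ and $\beta(x)$ are even in $x$. For a triad $x+y+z=0$, put $n=x\times y$. Evaluating $\K m=0$ on $(n,n,n\times z)$ and on $(n\times x,n\times y,n\times z)$ gives
\begin{equation}\label{eq:triad}
S_x[n,n]=S_y[n,n],\qquad\sum_{\rm cyclic}\frac{y^2-z^2}{x^2}\,S_x[n\times x,n\times x]=0 .
\end{equation}

Adjoin four independent frequencies $y_1,\dots,y_4$, and put $n_{ij}=y_i\times y_j$. A conic through these six points would contain all four lines $y_i^\perp$. So there is a unique symmetric matrix $S$, depending only on the $y_i$, with $S[n_{ij},n_{ij}]=S_{y_i}[n_{ij},n_{ij}]$ for all $i\ne j$. These conditions are consistent by the first identity in~\eqref{eq:triad}. A binary quadratic form is determined by three directions, so $S$ restricts to $S_{y_i}$ on $y_i^\perp$. Using the directions $x\times y_i$, we see that $S$ also restricts to $S_x$ on $x^\perp$, and likewise for $y$ and $z$.

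The entries of $S$ do not depend on the triad. By Lemma~\ref{lem:descent}, the second identity in~\eqref{eq:triad} therefore imposes the same linear conditions on $S$ as on a constant complex matrix. For such a matrix, a real triad with $y^2=z^2\ne x^2$ shows that $S$ has equal values on the unit vectors along $n\times y$ and $n\times z$. Generic pairs of unit vectors arise in this way, so $S$ is scalar. Thus $S_x=\alpha(x)\Pi_x$, with $\alpha(x)=\alpha(y)$.

Evaluating $\K m=0$ on $(n,n\times y,n\times z)$ now gives $y^2(\beta(y)-\beta(x))=z^2(\beta(z)-\beta(x))$. Combining this with its cyclic permutation yields $(x^2+y^2-z^2)(\beta(y)-\beta(x))=0$. Hence $\beta(x)=\beta(y)$.
\end{proof}

\section{Smooth Solutions of the Lyapunov Equation}\label{sec:proof}

We now build systems that record the average size of a function of large integer frequencies, and apply the preceding results to the derivatives of $V$.

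\subsection{Average Order of a Symbol}

Fix $\kappa\in\Z^3$. Call a polynomial $p$ on $(\R^3)^T$ \emph{admissible} if it does not vanish identically on $\{\sum_t\xi_t=0\}$.

\begin{defn}[The Spaces $\G^r$]
For a sequence $m=(m_\lambda)_{\lambda\in\N}$ of complex functions on the integer points of $X_T$, put
\[
\ip{m}{\varphi}_\lambda=\lambda^{-3(|T|-1)}\sum_x\varphi(x/\lambda)\,m_\lambda(x).
\]
We write $m\in\G^r_T$ if there is an admissible $p$ such that $\ip{m}{\varphi}_\lambda=O(\lambda^r)$ for every $\varphi\in C_c^\infty(\{p\ne0\})$. We set $\G^{-\infty}_T=\bigcap_r\G_T^r$ and $\G^{\infty}_T=\bigcup_r\G_T^r$. We use the same notation entrywise for tensors, and omit $T$ when it is clear.
\end{defn}

\begin{lem}\label{lem:calc}
The spaces $\G^r$ have the following properties.
\begin{enumerate}
\item[(i)] They are preserved by multiplication by $\psi_\lambda(x/\lambda)$, if $\psi_\lambda$ is bounded in $C^\infty$, for large $\lambda$, on each compact subset of $\{p\ne0\}$ for some admissible $p$.
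\item[(ii)] If $m\in\G^r$ and $h\in(\Z^3)^T$, then $m(\cdot+h)\in\G^r$, with $\kappa$ replaced by $\kappa-\sum_th_t$. If $\sum_th_t=\sum_th'_t$, then $m(\cdot+h)-m(\cdot+h')\in\G^{r-1}$.
\item[(iii)] For a surjection $f:T'\to T$, we have $m\circ f_*\in\G^r_{T'}$ if and only if $m\in\G^r_T$.
\end{enumerate}
\end{lem}
\begin{proof}
By the uniform boundedness principle, on each compact subset of $\{p\ne0\}$ we have $|\ip{m}{\varphi}_\lambda|\le C\lambda^r\|\varphi\|_{C^N}$ for some $C$ and $N$. This gives (i). It also gives (ii), since the shift replaces $\varphi$ by $\varphi(\cdot-h/\lambda)$. Testing with bumps of width $1/\lambda$ shows that $m_\lambda(x)$ is polynomially bounded in $\lambda$ when $x/\lambda$ lies in such a compact set.

Given this bound, Poisson summation along the fibres of $f_*$ gives $\ip{m\circ f_*}{\varphi}_\lambda=\ip{m}{\bar\varphi}_\lambda+O(\lambda^{-\infty})$, where $\bar\varphi$ is the fibre integral of $\varphi$. This proves the ``if'' part of (iii). For the converse, expand the admissible polynomial $p$ for $m\circ f_*$ in the fibre variables. Some coefficient $p_0$ is admissible, and every fibre over $\{p_0\ne0\}$ meets $\{p\ne0\}$. So $m$ inherits the pointwise bound on $\{p_0\ne0\}$. By a partition of unity, every test function on that set is the fibre integral of one on $\{p\ne0\}$.
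\end{proof}

\begin{prop}\label{prop:gain}
Let $m\in\G^\infty_{[d]}$ be a transversal, symmetric tensor.
\begin{enumerate}
\item[(i)] If $d\ge3$ and $\K m\in\G^r$, then $m\in\G^{r-1}$.
\item[(ii)] Let $d=2$ and $\K m\in\G^{-\infty}$. If $\kappa\ne0$, then $m\in\G^{-\infty}$. If $\kappa=0$, there are numbers $a_\lambda,b_\lambda$ with $m-a_\lambda\Pi-b_\lambda\Omega\in\G^{-2}$. If also $m\in\G^r$ for some $r<1$, then $b_\lambda\to0$.
\end{enumerate}
\end{prop}
\begin{proof}
Throughout, rational functions are given the value zero at their poles.

(i) For any $\rho$, consider $\M_T=\G_T^\rho/\G_T^{\rho-1}$. Let a quotient $\psi$ of polynomials with admissible denominator act as multiplication by $\psi(x/\lambda)$. Since $\sum_tx_t/\lambda=\kappa/\lambda$, this action depends only on the restriction of $\psi$ to $\{\sum_t\xi_t=0\}$. Let $h\in\Gamma_T$ act by $x\mapsto x+\lambda h$. By Lemma~\ref{lem:calc}, this defines a system over $(\C,0)$, whatever the value of $\kappa$. Its operator~\eqref{eq:K} is induced by $\lambda^{-1}\K$. If $m\in\G^\rho$ with $\rho\ge r$, then Theorem~\ref{thm:rigid} gives $m\in\G^{\rho-1}$. Start from a large $\rho\in r+\N$ and repeat.

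(ii) Consider instead $\M_T=\G_T^\infty/\G_T^{-\infty}$. Let $\psi\in K_T$ act as multiplication by $\psi(x)$, and let $h$ act by $x\mapsto x+h$. To see that the first action is defined, eliminate one frequency. Then $\psi(\lambda\xi)$ is a power of $\lambda$ times a family as in Lemma~\ref{lem:calc}(i), with $p$ the leading homogeneous part of the denominator. We obtain a system over $(\C,\kappa)$, and Theorem~\ref{thm:rigid} settles the case $\kappa\ne0$.

For $\kappa=0$, take $\alpha,\beta$ from Proposition~\ref{prop:two}. Then $\alpha(x)-\alpha(y)\in\G^{-3}$, with some polynomial $p(\xi,\zeta)$. Off a hypersurface in $\xi$, we have $p(\xi,\cdot)\not\equiv0$ and the pointwise bounds on $\alpha$ hold. For test functions $\varphi,\psi$ supported off this hypersurface, we claim that
\[
\ip{\alpha}{\varphi}_\lambda\int\psi-\ip{\alpha}{\psi}_\lambda\int\varphi=O(\lambda^{-3}).
\]
By partitions of unity, we may assume that both supports are small. There is then a test function $\chi$ of integral one with $\varphi\otimes\chi$ and $\psi\otimes\chi$ supported in $\{p\ne0\}$. Comparing both pairings with $\ip{\alpha}{\chi}_\lambda$ proves the claim.

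Fix $\psi$ of integral one, and put $a_\lambda=\ip{\alpha}{\psi}_\lambda$. Then $\alpha-a_\lambda\in\G^{-3}$. Define $b_\lambda$ in the same way. Since $\Omega_x$ is linear in $x$, we obtain $m-a_\lambda\Pi-b_\lambda\Omega\in\G^{-2}$. Finally, $m\in\G^r$ implies $\beta\in\G^{r-1}$, which gives the last claim.
\end{proof}

\subsection{Symbols of a Smooth Functional}

Let $V$ be as in Theorem~\ref{thm:main}. For $v\in O\cap\mcl V$, a finite list $z=(z_1,\dots,z_l)$ in the complexification of $\mcl V$, and $\kappa\in\Z^3$, define
\[
m^d_{v,z,\kappa}(x)[b_1,\dots,b_d]=D^{l+d}V(v)[z_1,\dots,z_l,w_1,\dots,w_d],\qquad w_i=\Pi_{x_i}b_i\,e^{ix_i\cdot\theta},
\]
where $\sum_ix_i=\kappa$. These tensors are transversal, symmetric, and independent of $\lambda$. Let $r_d$ be the infimum of those $r$ for which all of them lie in $\G^r$.

\begin{lem}\label{lem:apriori}
We have $m^d_{v,z,\kappa}\in\G^{3+d(s-3/2)}$.
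\end{lem}
\begin{proof}
First take $\varphi=\prod_i\varphi_i(\xi_i)$, and put $u_i=\sum_x\varphi_i(x/\lambda)\Pi_xb_i\,e^{ix\cdot\theta}$. Then $\|u_i\|_{H^s}\le C\lambda^{s+3/2}\|\varphi_i\|_\infty$, and
\[
\sum_x\varphi(x/\lambda)\,m^d_{v,z,\kappa}(x)[b]=\int e^{i\kappa\cdot y}D^{l+d}V(v)\big[z,u_1(\cdot-y),\dots,u_d(\cdot-y)\big]\,dy .
\]
The right side is $O(\lambda^{d(s+3/2)})$. By Fourier expansion, every test function is a sum of such products, with a common compact support, uniformly bounded factors, and summable coefficients. Dividing by $\lambda^{3(d-1)}$ gives the result.
\end{proof}

\begin{lem}\label{lem:hier}
Under the assumptions of Theorem~\ref{thm:main}(a) or (b), we have $\K m^2_{v,z,\kappa}\in\G^{-\infty}$ for all $v,z,\kappa$.
\end{lem}
\begin{proof}
Differentiating~\eqref{eq:Lyap} at $v$ in trigonometric directions $y=(y_1,\dots,y_n)$ gives
\begin{align}\label{eq:diff}
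2\sum_{i<j}D^{n-1}V[B(y_i,y_j),y_{\rm rest}]={}&D^{n+1}V[F(v),y]+\delta D^nV[y]-D^nW[y]\notag\\
&+\sum_iD^nV\big[\nu\Delta y_i-2B(v,y_i),\,y_{\rm rest}\big].
\end{align}
Take $y=(z,w_0,\dots,w_d)$ with $d\ge2$, so that $D^nW=0$, and fix $r>r_{d+1}$. By~\eqref{eq:B}, the terms containing $B(w_i,w_j)$ sum to $i\K m^d_{v,z,\kappa}$. Terms in which every $w_i$ appears unchanged are symbols of degree $d+1$, and so lie in $\G^r$. Terms containing $\nu\Delta w_i$ lie in $\G^{r+2}$.

The remaining terms contain $B(v,w_i)$ or $B(z_j,w_i)$. Expand $v$ and $z_j$ in modes $ce^{iq\cdot\theta}$, and write $a_i=\Pi_{x_i}b_i$. We obtain finitely many sums of the form
\[
\sum_{i=0}^dm^{d+1}_{v,z',\kappa+q}(x_0,\dots,x_i+q,\dots,x_d)\big[a_0,\dots,(c\cdot x_i)a_i+(a_i\cdot q)c,\dots,a_d\big].
\]
The terms with $(a_i\cdot q)c$ lie in $\G^r$. In the others, Lemma~\ref{lem:calc}(ii) lets us move the shift $q$ to $x_0$, with a total error in $\G^r$. The large factors then sum to the constant $\sum_ic\cdot x_i=c\cdot\kappa$. So the whole sum lies in $\G^r$.

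Put $\sigma=0$ if $\nu=0$, and $\sigma=2$ if $\nu>0$. We have shown that
\begin{equation}\label{eq:step}
\K m^d_{v,z,\kappa}\in\G^{r+\sigma}\qquad\text{for }d\ge2,\ r>r_{d+1}.
\end{equation}
Proposition~\ref{prop:gain}(i) gives $r_d\le r_{d+1}+\sigma-1$ for $d\ge3$. By Lemma~\ref{lem:apriori}, for every $d\ge3$,
\[
r_3\le3+d\big(s-\tfrac32\big)+(d-3)(\sigma-1)=6-3\sigma+d\big(s-\tfrac52+\sigma\big).
\]
Since $s<\frac52-\sigma$, it follows that $r_3=-\infty$. Now apply~\eqref{eq:step} with $d=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
The Hessians of $\En$ and $\He$ have symbols $2\Pi$ and $2i\Omega$ for $\kappa=0$, and zero symbols otherwise. By Lemma~\ref{lem:hier} and Proposition~\ref{prop:gain}(ii), for each $v\in O\cap\mcl V$ there are functionals $I_\lambda=a_\lambda(v)\En+b_\lambda(v)\He$ such that the symbol of $D^2(V-I_\lambda)(v)$ lies in $\G^{-2}$ for every $\kappa$. If $s<1/2$, then $b_\lambda(v)\to0$, by Lemma~\ref{lem:apriori}. Put
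\[
\ell_\lambda(v)=DV(v)-a_\lambda(v)D\En(v)-b_\lambda(v)D\He(v).
\]

Apply~\eqref{eq:diff} with $y=(w_0,w_1)$ and $x_0+x_1=\kappa\ne0$. The terms involving $F(v)$, $\delta$ and $\nu\Delta w_i$ are multiples of symbols of degree two and total frequency $\kappa$, so they lie in $\G^{-\infty}$. Subtract the corresponding identity for $I_\lambda$, obtained by differentiating~\eqref{eq:EH} twice. We find
\[
2\ell_\lambda(v)[B(w_0,w_1)]+D^2W[w_0,w_1]\in\G^{-1}.
\]
The second term does not depend on $v$. Given $v,v'\in O\cap\mcl V$, let $\mu_\lambda\perp\kappa$ represent $\ell_\lambda(v)-\ell_\lambda(v')$ on modes of frequency $\kappa$. With $a_i=\Pi_{x_i}b$, we obtain
\[
\mu_\lambda\cdot\big[(a_0\cdot\kappa)a_1+(a_1\cdot\kappa)a_0\big]\in\G^{-1}.
\]
The pairing of the bracket with a test function $\varphi$ converges to $2\int\varphi(\xi,-\xi)(\Pi_\xi b\cdot\kappa)\Pi_\xi b\,d\xi$. These limits span $\C^3$, as $b$ varies and $\varphi$ concentrates at generic points. Hence $\mu_\lambda\to0$. Thus $\ell_\lambda(v)-\ell_\lambda(v')\to0$ pointwise on $\mcl V$.

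Suppose that $v$ and $\curl v$ are independent. Choose $v'$ so that $v,\curl v,v',\curl v'$ are independent. The last limit then forces $a_\lambda(v)$ and $b_\lambda(v)$ to converge. So $\ell=\lim\ell_\lambda(v)$ exists, is bounded on $H^s$, and does not depend on $v$. We conclude that
\[
D(V-\ell)(v)\in\operatorname{span}\{D\En(v),D\He(v)\},
\]
with no $D\He$ component if $s<1/2$. Such $v$ are dense in $O$. By continuity, the inclusion holds wherever $(\En,\He)$, or $\En$ alone if $s<1/2$, is a submersion. Near such points $V-\ell$ is constant on level sets. This gives the local representations in (a), under the assumptions of either (a) or (b).

If $\nu=0$, $g=0$, $\delta=0$ and $W=0$, then $\ell[B(u,u)]=0$ on a relatively open subset of $\mcl V$, and hence on $\mcl V$. Lemma~\ref{lem:one} gives $\ell=0$. This proves (a).

For (b), write $V=\ell+\Phi(\En)$ near a nonzero $v\in O\cap\mcl V$. By~\eqref{eq:Lyap},
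\[
2\Phi'(\En)\big(\ip{g}{u}-\nu\|\nabla u\|_{L_2}^2\big)+\delta\Phi(\En)
\]
is a polynomial of degree at most two. Choose $L_2$-normalized eigenfields $p_1,p_2$ of $\Delta$, with different eigenvalues and with frequencies that do not occur in $v$ or $g$. Subtracting the values at $v+tp_1$ and $v+tp_2$ shows that $t^2\Phi'(\En(v)+t^2)$ has degree at most two in $t$. Hence $\Phi''(\En(v))=0$, and by density $\Phi$ is affine. Since $O\setminus\{0\}$ is connected, $V=a\En+\ell+c$ on $O$.

If also $W=0$, the quadratic part of~\eqref{eq:Lyap} reads $a(\delta\En(u)-2\nu\|\nabla u\|_{L_2}^2)=\ell[B(u,u)]$. Single sinusoidal modes have $B(u,u)=0$, so $a=0$. Lemma~\ref{lem:one} then gives $\ell=0$.
\end{proof}

\section{Examples and Consequences}\label{sec:examples}

The first two subsections show that the exponents in Theorem~\ref{thm:main} cannot be improved, completing its proof. Both use standard constructions.

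\subsection{Euler Equations with $s>5/2$}

Let $\nu=0$, $g=0$ and $s>5/2$, and fix $v\in\mcl V$ with $p:=F(v)\ne0$. Let $u(t)$ be the solution with initial value $u$, and let $\eta_t$ be its Lagrangian flow. By the theorem of Ebin and Marsden~\cite{ebin}, the map $(t,u)\mapsto(\eta_t,\partial_t\eta_t)$ is smooth near $(0,v)$, with values in maps of Sobolev class $s$. Hence, for $\phi\in\mcl V$,
\[
\ip{\phi}{u(t)}=\int\phi(\eta_t)\cdot\partial_t\eta_t\,d\theta
\]
is smooth in $(t,u)$. The implicit function theorem gives a smooth time $\tau(u)$ near $v$, with $\tau(v)=0$ and $\ip{p}{u(\tau(u))-v}=0$. The functionals
\[
V_\phi(u)=\ip{\phi}{u(\tau(u))}
\]
are smooth and locally constant along solutions, so $\dot V_\phi=0$. For $\phi\perp p$ we have $DV_\phi(v)=\ip{\phi}{\cdot}$. There are thus infinitely many independent smooth first integrals near $v$. Since $p\ne0$, the fields $v$ and $\curl v$ are independent, and statement (a) fails.

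\subsection{Navier--Stokes Equations with $s\ge1/2$}

Let $\nu>0$ and $g=0$, and put $Y=C_b([0,\infty);H^{1/2})\cap L_2(0,\infty;H^{3/2})$. As in the theory of Fujita and Kato~\cite{fujita}, the heat semigroup maps $H^{1/2}$ boundedly into $Y$. The Duhamel term is a bounded bilinear map on $Y$, because $\|B(u,u')\|_{H^{-1/2}}\le C\|u\|_{H^1}\|u'\|_{H^1}$. By the implicit function theorem, the solution map is smooth from a small ball in $H^{1/2}$ to $Y$. Therefore
\[
V(u)=\int_0^\infty\|u(t)\|_{L_2}^2\,dt
\]
is smooth near zero in every $H^s$ with $s\ge1/2$, and satisfies $\dot V=-\En$. Its quadratic Taylor term is $(2\nu)^{-1}\|(-\Delta)^{-1/2}u\|^2_{L_2}$, which is not a multiple of $\En$. So statement (b) fails.

\subsection{Stability Certificates}

We now return to the question raised in the introduction. For functionals that are smooth on $L_2$, a test requiring $\dot V$ to be quadratic cannot improve on the energy method.

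\begin{cor}\label{cor:energy}
Let $\nu>0$ and $0\le s<1/2$, and let $U\in\mcl V$ satisfy $F(U)=0$. Let $V$ be real and smooth on a ball around $U$ in $H^s$, with a strict minimum at $U$. If $\dot V$ is a polynomial of degree at most two, then $V=a\|u-U\|_{L_2}^2+c$ with $a>0$. In particular, such a $V$ with $\dot V\le0$ exists if and only if
\[
\nu\|\nabla w\|_{L_2}^2+\ip{w}{w\cdot\nabla U}\ge0\qquad\text{for all }w\in\mcl V.
\]
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:main}(b) and use $DV(U)=0$. Then $\dot V(U+w)$ is $-2a$ times the displayed expression.
\end{proof}

For example, take Kolmogorov flow, $U=(\sin\theta_2,0,0)$ and $g=\nu U$. For $w=(\cos\theta_2\cos\theta_3,-\cos\theta_3,0)$, the expression equals $\nu-\frac14$. So no such certificate exists when $\nu<\frac14$, on any ball around $U$.

Theorem~\ref{thm:main}(a) also restricts global Lyapunov functionals whose derivative has no prescribed form.

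\begin{cor}
Let $\nu\ge0$ and $0\le s<5/2$, and let $V\in C^1(H^s;\R)$ satisfy $\dot V\le0$ on $\mcl V$. Suppose that, for some $q\in\R$, we have $A^{1-q}DV(Au)\to DV_\infty(u)$ weakly as $A\to\infty$ for each $u\ne0$, where $V_\infty$ is even and smooth on $H^s\setminus\{0\}$. Then $V_\infty$ is locally a function of $\En$ and $\He$ wherever $u$ and $\curl u$ are independent. If $s<1/2$, it is locally a function of $\En$ alone.
\end{cor}
\begin{proof}
We have $A^{-1-q}\dot V(Au)\to-DV_\infty(u)[B(u,u)]$. The limit is nonpositive and odd in $u$, so it vanishes. Apply Theorem~\ref{thm:main}(a) to $V_\infty$ and the unforced Euler equations.
\end{proof}

\section{Conclusion}

For periodic three-dimensional flow, we have determined the form of all smooth solutions of the Lyapunov equation with quadratic right-hand side, on $H^s$ with $0\le s<5/2$ in the inviscid case and $0\le s<1/2$ in the viscous case. They are built from energy, helicity and linear functionals, and neither exponent can be increased. In particular, for $0\le s<5/2$, energy and helicity generate all smooth local first integrals of the unforced Euler equations away from Beltrami fields.

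Several cases are not covered. The inviscid endpoint $s=5/2$ remains open, and the first integrals constructed for $s>5/2$ are defined only locally. The proof uses periodicity, so it does not apply to flows with walls. Finally, Corollary~\ref{cor:energy} concerns exact cancellation only. It does not limit methods such as those of~\cite{fuentes,darrow}, which dominate the higher-degree terms of $\dot V$. It shows that, for functionals smooth on $L_2$, such terms are needed to go beyond the energy method.

\end{document}
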